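# Losing One's Place: The Noise Threshold of Geometric Grid Codes at Every Scale Ratio

Claude

*Autonomous unpublished manuscript*

**Grid cells report position through modules whose periods shrink by a roughly constant ratio $r$. We determine what an ideal observer can extract from a long, exactly geometric progression of modules with independent, identically distributed, translation-invariant noise. We prove that (i) the information per module obeys an exact formula for every ratio, lattice and dimension, and (ii) away from a boundary case, this formula separates codes whose error tends to zero from codes with an error floor. For Gaussian noise and aligned grids, on the line or the triangular lattice, we also show that (iii) the loss relative to Shannon's limit is bounded in terms of the Mahler measure of $r$, and the noise threshold meets that limit exactly when $r$ is transcendental; (iv) in the plane, the ratios $\sqrt2$ and $3/2$ tolerate over 96% and 99.98% of the limiting noise amplitude, while 2 and the golden ratio have an error floor at every noise level; (v) among codes with vanishing error, the fewest cells per unit of information are used at a ratio between 2.71 and $e$ on the line, and between 1.6 and $\sqrt e$ in the plane.**

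## Introduction

How much noise can the brain's map of space withstand? Grid cells fire on a triangular lattice of locations [1] and fall into modules whose periods are close to a geometric progression [2, 3]. Wei, Prentice and Balasubramanian [4] explained this progression by economy of neurons. In $d$ dimensions they obtained the ratio $e^{1/d}$ for a winner-take-all decoder. For a Bayesian decoder they obtained about 2.3 on the line and 1.44 in the plane. Other theories favor $\sqrt2$ [5], $3/2$ [6], or $\sqrt3$ with a rotation between modules [7].

The obstacle to an exact theory is ambiguity. Noise in a coarse module can select the wrong peak of a finer one, and the true posterior then branches at every scale. The Bayesian calculation in [4] centers each module on the true position and replaces the posterior by one Gaussian at each step. Fine modules may also repair the mistakes of coarse ones [8]. Whether they succeed depends on how the numbers $r^ix$ fall modulo one, which is poorly understood even for $r=3/2$.

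Here we solve the ideal-observer problem in the limit of many modules, for each ratio individually. The proof uses no Diophantine estimates, so it covers the rational and quadratic ratios of the theories above along with all others.

## Results

### The ideal observer in one dimension

Measure position $x$ in units of the largest period. Module $i=0,1,\dots,m-1$ reports the phase $r^ix$ modulo one, corrupted by noise. Two things limit the information gained per module.

The first is geometric. The finest period is about $r^{-m}$, so the gain cannot exceed $\log r$ per module. (Logarithms are natural.)

The second is statistical. Spread the animal's position over an arbitrarily long track, and let $h$ be the information per module that a long block of modules then carries. This is at most the information $C$ of a single module. It can be smaller because the phases may be redundant: for $r=3/2$, three times each phase equals twice the next.

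We will show that there is no third limit. The information per module tends to $\min(\log r,h)$, and the position is recovered exactly when $h>\log r$. The difficulty is that $h$ counts information at all lengths, including lengths far beyond any fixed environment. We must prove that this information can be used inside the environment.

### The ideal observer in any dimension

Let $\Lambda\subset\mathbb R^d$ be a lattice and $T=\mathbb R^d/\Lambda$. Successive modules differ by $A=rO$, where $r>1$ and $O$ is orthogonal. The grids are *aligned* if $O$ is the identity. Module $i$ reports
$$Y_i=(A^ix+Z_i,\ S_i),$$
with the first entry read in $T$. The pairs $(Z_i,S_i)$ are independent copies of a pair $(Z,S)$ whose law does not depend on $x$. Here $Z$ is a phase error, and $S$ is any side information with values in a standard Borel space.

This model allows arbitrary tuning curves and spiking statistics. Suppose cells have independent uniform preferred phases $c_1,c_2,\dots$, known to the observer, and that their joint response depends on the differences $c_j-A^ix$. Take $Z=c_1-A^ix$, and let $S$ consist of the differences $c_j-c_1$ and the spike counts.

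By *Gaussian noise* we mean that $S$ is absent and $Z=\sigma G$ modulo $\Lambda$, with $G$ a standard Gaussian vector. Each module's likelihood is then the periodic array of Gaussians used in [4].

For a random vector $W$ of phases, let $D(W)$ be the relative entropy from the uniform law of the law of $W$ given all the $S_i$, averaged over the $S_i$. We assume that $C=D(Z)$ is finite. This is the information one module carries about a uniform phase.

Call a subspace $V\subset\mathbb R^d$ *invariant* if $OV=V$. Let $\Theta$ be uniform on the compact group
$$\Gamma_n(V)=\overline{\{(x,Ax,\dots,A^{n-1}x):x\in V\}}\subset T^n,$$
and let $H_n(V)$ be the information about $\Theta$ in $(\Theta_i+Z_i,S_i)_{i<n}$. Independence of the noise makes $H_n(V)$ subadditive. We put
$$h(V)=\lim_{n\to\infty}H_n(V)/n\le C,\qquad h=h(\mathbb R^d).$$

A *symmetry* is an orthogonal map $Q$ that preserves $\Lambda$ and commutes with $O$, such that $(QZ,g(S))$ has the law of $(Z,S)$ for some measurable $g$. The code is *isotropic* if no proper nonzero subspace is preserved by $O$ and all symmetries. Every code on the line is isotropic. So are aligned triangular or square grids with circular fields, and all planar codes in which $O$ rotates by an angle other than $0$ or $\pi$.

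The code *localizes* if some decoder recovers $x$ from $(Y_i)_{i\ge0}$ with probability one, for almost every $x$. For a random position $X$, let $\delta_m$ be the root-mean-square error of the posterior mean given $m$ modules.

**Theorem 1.** *Let $X$ be independent of the noise and have a density, finite variance and finite differential entropy. Then*
$$\iota:=\lim_{m\to\infty}\frac{I(X;Y_0,\dots,Y_{m-1})}{m}=\min_{V\ \mathrm{invariant}}\big[h(V)+(d-\dim V)\log r\big].\tag{1}$$

*(a) If $h(V)>\dim V\,\log r$ for every nonzero invariant $V$, the code localizes and $\delta_m\to0$.*

*(b) If $h(V)<\dim V\,\log r$ for some invariant $V$, then $\inf_m\delta_m>0$.*

*(c) With Gaussian noise, the code localizes if and only if $h(V)\ge\dim V\,\log r$ for every invariant $V$.*

*For an isotropic code, $\iota=\min(d\log r,h)$, and only $V=\mathbb R^d$ needs to be tested.*

The subspaces are needed in general. An aligned rectangular grid with Gaussian noise splits into two codes on the line, and one may localize while the other fails.

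The proof has two steps (Supplementary Secs. 1–4). First, the arbitrarily fine modules reveal the position exactly modulo some subspace, and reveal nothing along it. Second, along that subspace, long blocks of modules cannot hold a proportional amount of their information at remote lengths. If they did, the contributions of many disjoint blocks would accumulate at one length and become visible there.

### The arithmetic of the scale ratio

If $r$ is algebraic, let $p(z)=p_0+\dots+p_qz^q$ be its minimal polynomial, with coprime integer coefficients. Its Euclidean norm and Mahler measure are
$$\|p\|=\Big(\sum_l p_l^2\Big)^{1/2},\qquad M=|p_q|\prod_{p(\alpha)=0}\max(1,|\alpha|).$$
Combining consecutive phases with the weights $p_l$ cancels the position and leaves only the noise $W_i=\sum_lp_lZ_{i+l}$. The code loses information to the extent that these combinations are predictable. For Gaussian noise we write $C=C(\sigma)$.

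**Theorem 2.** *Let the grids be aligned. Then $h=C-\Delta$, where $\Delta=0$ for transcendental $r$, and*
$$\Delta=\lim_{n\to\infty}\frac1nD(W_0,\dots,W_{n-1})$$
*for algebraic $r$. In the algebraic case $\Delta\le D(p_0Z)$ for any noise. For Gaussian noise,*
$$C(\|p\|\sigma)\le\Delta\le C(M\sigma).\tag{2}$$

For example, an aligned isotropic code with ratio $3/2$ and any tuning curves localizes whenever $C-D(3Z)>d\log(3/2)$.

With Gaussian noise, the observer can always add more noise. There is therefore a threshold $\sigma_c$ below which the code localizes and above which it does not. Since $h\le C$, this threshold is at most the *Shannon limit* $\sigma_S$, defined by $C(\sigma_S)=d\log r$.

Recall that an algebraic integer $r>1$ is a *Pisot number* if its other conjugates lie inside the unit circle. It is a *Salem number* if they lie in the closed disc, with at least one on the circle. These are the only ratios with $M=r$; every other algebraic ratio has $M>r$.

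**Corollary.** *Consider an aligned isotropic code with Gaussian noise.*

1. *$\sigma_c=\sigma_S$ if and only if $r$ is transcendental.*
2. *For algebraic $r$, the code localizes whenever $C(\sigma)-C(M\sigma)\ge d\log r$. In particular, $\sigma_c>0$ if $r$ is neither Pisot nor Salem.*
3. *For Pisot $r$, $\sigma_c=0$.*

The term $C(M\sigma)$ decays like a Gaussian function of $M$. Even very simple algebraic ratios can therefore come close to the limit (Supplementary Secs. 5 and 6).

### The most economical ratio

As in [4], let the number of cells in a Gaussian module be proportional to
$$\kappa=\frac{\operatorname{vol}(\mathbb R^d/\Lambda)}{(2\pi e\sigma^2)^{d/2}}.$$
Define the resolution $R$ by $d\log R=I(X;Y_0,\dots,Y_{m-1})$. For spherical Gaussian priors and posteriors this is the ratio of their widths, which is the measure used in [4] up to a constant. A localizing code has $\iota=d\log r$. Its cost in cells per unit of information is thus proportional to $\kappa/(d\log r)$.

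**Theorem 3.** *Take Gaussian noise on the line or the triangular lattice. The infimum of $\kappa/(d\log r)$ over localizing codes is $\min_\sigma\kappa/C(\sigma)$. Along any minimizing sequence, every limit point of $r$ lies in $(2.71,e]$ for $d=1$ and in $(1.6,\sqrt e\,]$ for $d=2$.*

By this criterion the ideal observer nearly agrees with the winner-take-all calculation of [4].

The approximate Bayesian optima of [4], in contrast, lie beyond the Shannon limit. On the line, $r=2.3$ with period $9.1\sigma$ gives $C<0.80<\log r$. In the plane, $r=1.44$ with $\sigma$ equal to $0.19$ periods gives $C<0.46<2\log r$. Once the peaks are displaced by noise, Theorem 1(b) shows that these designs have an error floor however many modules are added.

### Comparison to experiment

The measured ratios, as reanalyzed in [4], are $1.64\pm0.09$ [2] and $1.42\pm0.17$ [3]. The table gives rigorous thresholds for triangular grids with Gaussian noise. The grids are aligned unless stated otherwise.

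| Ratio | Mahler measure | $\sigma_c/\sigma_S$ |
|---|---|---|
| $\sqrt2$ [5] | 2 | between 0.96 and 1 |
| $3/2$ [6] | 3 | between 0.9998 and 1 |
| $(1+\sqrt5)/2$ | equal to $r$ | 0 |
| $\sqrt e$ [4] | (transcendental) | 1 |
| $\sqrt3$ | 3 | between 0.998 and 1 |
| $\sqrt3$ with a $30^\circ$ rotation [7] | (not aligned) | 0 |
| $2$ | equal to $r$ | 0 |

The ratios $\sqrt2$ and $3/2$ were proposed for other reasons, yet both give nearly optimal error-correcting codes. Orientation can matter as much as scale, since a $30^\circ$ rotation takes the $\sqrt3$ code from near the limit to zero.

Measurements cannot determine the arithmetic type of a ratio. Rodents have perhaps ten modules [4], and the geometric progression is at best approximate [9]. For fixed $m$, performance is continuous in $r$, and an error floor may be small. The table compares models and does not identify the ratio an animal uses.

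## Discussion

Grid codes have been described both as nested hierarchies [4, 10] and as error-correcting codes [8]. For isotropic geometric codes we find a sharp boundary to error correction. A localizing code still determines position after any finite number of its coarsest modules are removed. In any other code, the modules beyond the $k$th become useless for estimating position as $k$ grows.

Earlier analyses used Fisher information with a safety margin against ambiguity [10], related coding range to Diophantine approximation [11], or studied discrimination between two given positions [12]. Expanding maps have also been used as analog codes [13]. The obstruction we find at Pisot ratios is the homoclinic obstruction to denoising described by Lalley [14]. None of these works gives the information rate or the threshold for an arbitrary ratio.

The closest mathematical relative of (1) is the dimension formula for self-similar measures. It grew from work of Garsia, Hochman and Varjú [15], and was recently proved on the line by OpenAI and by Kittle and Kogler [16]. Our $h$ plays the role of Garsia's entropy. Bringing disjoint blocks to a common scale, as we do in Proposition 3, is the counterpart of variance summation in [16]. The bound (2) parallels Breuillard and Varjú's comparison of entropy with Mahler measure [17]. Those results concern sums of independent digits, whereas a posterior is a product of likelihoods, and we do not use them. Their place is taken by a zero–one law and an accumulation inequality for noisy observations.

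Several questions remain. We have not found the rate at which $\delta_m$ vanishes below threshold, and the ratio minimizing mean-square error could differ from that of Theorem 3. Our criterion applies to Salem ratios, but we have not decided whether their threshold is positive. We also make no claim that a neural circuit can match the ideal observer.

---

# Supplementary materials

Throughout, $G,G',G_1,\dots$ are standard Gaussian vectors, independent of the noise and, unless related by an equation, of each other. We add fictitious coarse modules so that $i$ ranges over $\mathbb Z$, and write $Y_F(x)$ for the responses of the modules in $F\subset\mathbb Z$.

Adding $A^iu$ to each reported phase turns $Y_F(x)$ into $Y_F(x+u)$. We call this *shifting by $u$*. The observer can do it without knowing $x$.

Secs. 1 and 3 also apply when position is confined to an invariant subspace $V$, with $G$ standard in $V$ and $d$ replaced by $\dim V$. We denote the resulting quantities by $j^V_F$ and $\iota(V)$.

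## 1. Information scale by scale

Define
$$j_F(s)=\mathbb E\,\big|\mathbb E[G\mid Y_F(sG)]\big|^2\in[0,d].$$
This increases with $F$. By martingale convergence it is continuous along increasing unions.

For $s'\ge s$, write $s'G=sG_1+tG_2$. Since $\mathbb E[G_1\mid G]=(s/s')G$,
$$\mathbb E\,\big|\mathbb E[G_1\mid Y_F(s'G)]\big|^2=(s/s')^2j_F(s').\tag{3}$$
Revealing $G_2$ can only increase the left side, and after a shift makes it $j_F(s)$. Together with the rotation invariance of $G$, this gives
$$j_F(s')\le(s'/s)^2j_F(s),\qquad j_{F+1}(s)=j_F(rs).\tag{4}$$

For finite $F$, let $q_x$ be the density of $Y_F(x+sG)$ relative to the uniform law on phases times the law of the side information. Differentiating the Gaussian weight gives
$$\nabla_x\log q_x(y)=s^{-1}\,\mathbb E[G\mid Y_F(x+sG)=y].\tag{5}$$
So the Fisher information of this family has trace $j_F(s)/s^2$ at every $x$.

Put $\mathcal I_F(s)=I(G;Y_F(sG))$. We claim that
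$$\mathcal I_F(s)=\int_0^sj_F(u)\frac{du}u,\qquad H_n:=H_n(\mathbb R^d)=\int_0^\infty j_{[0,n)}(u)\frac{du}u.\tag{6}$$
This is a form of de Bruijn's identity [18]. With $\Theta_s=(A^isG)_{i\in F}$, we have $\mathcal I_F(s)=|F|C-D(\Theta_s+Z_F)$.

First add a small independent wrapped Gaussian to each phase, so that all densities are smooth and positive. Then $\partial_sq=s\nabla_x^2q$. Derivatives in $x$ are derivatives along the torus, so integration by parts and (5) give $\mathcal I_F'(s)=j_F(s)/s$. Integrate over a compact interval of positive $s$ and let the added noise vanish. The joint laws converge in total variation, so $j_F$ converges boundedly. The values of $D$ converge by convexity and lower semicontinuity.

It remains to check the endpoints. As $s\to0$, the same two properties give $D(\Theta_s+Z_F)\to|F|C$. As $s\to\infty$ with $F=[0,n)$, Fourier coefficients show that $\Theta_s$ converges in law to the uniform law on $\Gamma_n(\mathbb R^d)$. Convexity of $D$ gives $\mathcal I_F(s)\le H_n$, and lower semicontinuity of mutual information gives the reverse inequality in the limit. This proves (6).

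By (4) and (6),
$$\mathcal I_{[0,m)}(1)=\mathcal I_{[0,m)}(r^{-m})+\sum_{k=1}^m\int_1^rj_{[-k,m-k)}(s)\frac{ds}s.$$
The first term is at most $\sum_{k=1}^m\mathcal I_{\{0\}}(r^{-k})=o(m)$. The integrands increase to $j_{\mathbb Z}$ as $k$ and $m-k$ grow. For $X=G$ the limit in (1) therefore exists, and
$$\iota=\int_1^rj_{\mathbb Z}(s)\frac{ds}s\le\min(d\log r,h),\tag{7}$$
where the bound by $h$ follows from (6).

The limit does not depend on the prior. For independent $U$ and $U'$, the chain rule and a shift give
$$0\le I\big(U+U';Y_F(U+U')\big)-I\big(U';Y_F(U')\big)=I\big(U;Y_F(U+U')\big)\le I(U;U+U').$$
Apply this to $(X,G)$ and to $(G,X)$. Under the hypotheses of Theorem 1 both upper bounds are finite, and neither depends on $F$.

## 2. What the finest modules reveal

**Lemma 1.** *There is an invariant subspace $V_*$, preserved by every symmetry, with the following property. For $X=sG$ and any $s>0$, the tail field $\bigcap_k\sigma(Y_{[k,\infty)}(X))$ agrees up to null sets with the field generated by $X$ modulo $V_*$.*

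*Proof.* Let $P_x$ be the law of the responses at $x$. For a tail event $E$, Kolmogorov's zero–one law gives $P_x(E)\in\{0,1\}$. The sets $B_E=\{x:P_x(E)=1\}$ therefore form a $\sigma$-field $\mathcal B$ on $\mathbb R^d$, and $\mathbf 1_E(Y)=\mathbf 1_{B_E}(X)$ almost surely.

Shifts preserve tail events, as does relabeling $i\mapsto i\pm1$. Hence $\mathcal B$ is invariant under translations and under $A^{\pm1}$. Applying $(Q,g)$ to every response shows that $\mathcal B$ is also closed under preimages by any symmetry $Q$.

Let $\mathcal C$ consist of the bounded continuous functions that are $\mathcal B$-measurable up to Lebesgue null sets. The space $L^\infty(\mathcal B)$ is weak-$*$ closed and translation invariant, so it is closed under mollification. Thus $\mathcal C$ generates $\mathcal B$ up to null sets.

Put $K=\{u:f(u)=f(0)\text{ for all }f\in\mathcal C\}$. By translation invariance, $\mathcal C$ fails to separate $x$ from $y$ exactly when $x-y\in K$, and $K$ is a closed subgroup. By second countability, countably many members of $\mathcal C$ separate the points of $\mathbb R^d/K$. They therefore generate its Borel field. So $\mathcal B$ is, up to null sets, the field generated by $x$ modulo $K$.

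We have $AK=K$ and $QK\subset K$. The identity component $V_*$ of $K$ is a subspace, is open in $K$, and is preserved by $A$ and $Q$. If $u\in K$, then $A^{-n}u\to0$, so $A^{-n}u\in V_*$ for large $n$. Hence $K=V_*$. ∎

## 3. Accumulating information from disjoint blocks

We use the Hellinger distance $\operatorname{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. It does not increase under random processing, its square is jointly convex, and $1-\operatorname{Hel}^2/2$ is multiplicative over products.

**Lemma 2.** *For each $\gamma>0$ there are $\varepsilon,\eta>0$, depending only on $\gamma$ and $d$, such that the following holds. Let the finite set $F$ be a disjoint union of blocks $F_b$, and put $J=\sum_bj_{F_b}$. If*
$$J(\sqrt2\,s)\ge\gamma+\tfrac12J(s),$$
*then $j_F(\varepsilon s)\ge\eta$.*

*Proof.* Choose the unit of length so that $s=1$. For one block, let $f_x$ be the square root of the density of $Y_{F_b}(x+G)$, and put $\psi_b(x)=\|f_x-f_0\|_2^2$. Shifting gives $\|f_u-f_v\|_2^2=\psi_b(u-v)$. Integrating (5) along a segment gives
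$$\psi_b(x)\le\tfrac14|x|^2j_{F_b}(1).\tag{8}$$

We also need a bound in the other direction. By (3),
$$j_{F_b}(\sqrt2)=2\int\frac{|\mathbb E[Gf_G^2]|^2}{\mathbb E[f_G^2]},$$
where the integral is over responses. Put $\bar f=\mathbb Ef_G$. Then $\mathbb E[Gf_G^2]=\mathbb E[G(f_G-\bar f)(f_G+\bar f)]$ and $\mathbb E(f_G+\bar f)^2\le4\,\mathbb Ef_G^2$. The Cauchy–Schwarz and Jensen inequalities give
$$j_{F_b}(\sqrt2)\le8\,\mathbb E\big[|G|^2\|f_G-\bar f\|_2^2\big]\le8\,\mathbb E\big[|G|^2\psi_b(G-G')\big].\tag{9}$$

Set $\theta=\gamma/J(\sqrt2)\le1$ and $\Psi=\theta\sum_b\psi_b$. The hypothesis gives $\theta J(1)\le2\gamma$. So (8) and (9) become
$$\Psi(x)\le\tfrac12\gamma|x|^2,\qquad\mathbb E\big[|G|^2\Psi(G-G')\big]\ge\gamma/8.$$
Choose $B$, depending only on $d$, so that
$$\mathbb E\big[|G|^2|G-G'|^2;\ |G-G'|>B\big]\le1/8.$$
The event $|G-G'|>B$ then contributes at most $\gamma/16$ to the previous expectation. Hence some $x_0$ with $|x_0|\le B$ has $\Psi(x_0)\ge\gamma/(16d)$.

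Now process $Y_F(x)$ as follows. Shift each block by its own independent Gaussian $G_b$, and erase each block independently with probability $1-\theta$. The resulting law $N_x$ is a product over blocks. The squared distance between the $b$th factors of $N_u$ and $N_v$ is $\theta\psi_b(u-v)$. Therefore
$$2\big(1-e^{-\Psi(u-v)/2}\big)\le\operatorname{Hel}^2(N_u,N_v)\le\Psi(u-v).$$
In particular $\operatorname{Hel}(N_0,N_{x_0})\ge c$, where $c^2=2(1-e^{-\gamma/(32d)})$.

Put $\varepsilon=c/\sqrt{8\gamma d}$ and $\bar N_u=\mathbb EN_{u+\varepsilon G}$. By convexity, $\operatorname{Hel}^2(N_u,\bar N_u)\le\gamma\varepsilon^2d/2=c^2/16$. The triangle inequality gives $\operatorname{Hel}(\bar N_0,\bar N_{x_0})\ge c/2$.

But $\bar N_u$ is obtained by processing $Y_F(u+\varepsilon G)$. The bound (8), applied to the whole set $F$ at scale $\varepsilon$, therefore gives
$$\frac c2\le\frac{B}{2\varepsilon}\sqrt{j_F(\varepsilon)}.$$
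Take $\eta=(c\varepsilon/B)^2$. ∎

**Proposition 3.** *If $j_{[k,\infty)}(1)\to0$ as $k\to\infty$, then $\iota=h$.*

*Proof.* By (4), $j_{[0,\infty)}(u)\le r^2j_{[k,\infty)}(1)$ for $r^k\le u\le r^{k+1}$. Hence
$$j_{[0,\infty)}(u)\to0\quad\text{as }u\to\infty.\tag{10}$$

Suppose $h>\iota$. Cut the modules into blocks $F_b=[bn,bn+n)$ for $b\ge0$, and put
$$J(s)=\sum_{b\ge0}j_{F_b}(s)=\sum_{b\ge0}j_{[0,n)}(r^{bn}s).$$
Fix $t\ge1$. By (6) and the bound $j\le d$,
$$\int_t^{r^nt}J(s)\frac{ds}s=\int_t^\infty j_{[0,n)}(s)\frac{ds}s=H_n-\mathcal I_{[0,n)}(t)=n(h-\iota)+o(n).$$
Using this at both $t$ and $\sqrt2\,t$,
$$\int_t^{r^nt}\Big[J(\sqrt2\,s)-\tfrac12J(s)\Big]\frac{ds}s=\tfrac12n(h-\iota)+o(n).$$

The interval has logarithmic length $n\log r$. Put $\gamma=(h-\iota)/(4\log r)$. For large $n$ there is an $s\ge t$ at which both sums are finite and the bracket exceeds $\gamma$. This remains true when the sums are truncated to sufficiently many blocks. Lemma 2 then gives $j_{[0,\infty)}(\varepsilon s)\ge\eta$.

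The constants $\varepsilon$ and $\eta$ do not depend on $t$, which is arbitrary. This contradicts (10). ∎

## 4. Proof of Theorem 1

### 4.1 The information rate

For invariant $V$, split $G=G_V+G_\perp$. Revealing $G_\perp$ and shifting it away leaves the model confined to $V$. Thus
$$j_F(s)\le j_F^V(s)+d-\dim V,\tag{11}$$
with equality when $Y_F(sG)$ determines $G_\perp$. Applying (7) to both models,
$$\iota\le\iota(V)+(d-\dim V)\log r\le h(V)+(d-\dim V)\log r.\tag{12}$$

Now take $V=V_*$. By Lemma 1, (11) is an equality for $F=\mathbb Z$ and for every $F=[k,\infty)$. The first inequality in (12) is therefore an equality.

Reverse martingale convergence and Lemma 1 give $j_{[k,\infty)}(1)\to\mathbb E|G_\perp|^2=d-\dim V_*$. Hence $j^{V_*}_{[k,\infty)}(1)\to0$, and Proposition 3 gives $\iota(V_*)=h(V_*)$. (If $V_*=0$, both are zero.) The second inequality in (12) is thus an equality too.

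This proves (1), with the minimum attained at $V_*$. For an isotropic code, $V_*$ is $0$ or $\mathbb R^d$, so $\iota=\min(d\log r,h)$.

### 4.2 Localization

(a) Since $\iota\le d\log r$, we have $h(V_*)\le\dim V_*\log r$. The hypothesis forces $V_*=0$. In the isotropic case, $h>d\log r$ already forces this. By Lemma 1 the responses determine a Gaussian position, so the code localizes. Martingale convergence then gives $\delta_m\to0$ for every admissible prior.

(b) The sequence $\delta_m$ is nonincreasing. Suppose it tends to zero. Then some decoder is almost surely correct at every point of a set of positive Lebesgue measure. Let $x_1$ be a density point of that set.

Shifting by $x_1$, the observer recovers $G$ exactly from $Y_{[0,\infty)}(sG)$ with probability tending to one as $s\to0$. Truncating this estimate shows that $j_{[0,\infty)}(s)\to d$. By (4), $j_{\mathbb Z}(s)=j_{\mathbb Z}(r^{-k}s)\ge j_{[0,\infty)}(r^{-k}s)$ for every $k$. So $j_{\mathbb Z}\equiv d$ and $\iota=d\log r$. Under the hypothesis of (b), this contradicts (1).

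(c) Necessity follows from (b). Conversely, the condition gives $\iota=d\log r$. By (7), $j_{\mathbb Z}(s)=d$ for some $s$, so a decoder using all of $Y_{\mathbb Z}$ recovers almost every $x$. We must remove the fictitious modules.

Kakutani's theorem [19] states that products of equivalent probability laws are equivalent when the squared Hellinger distances of their factors are summable. For Gaussian noise, the laws of $Y_i(x)$ and $Y_i(x')$ are equivalent, with
$$\operatorname{Hel}^2\le\frac{\operatorname{dist}(A^i(x-x'),\Lambda)^2}{4\sigma^2}.\tag{13}$$
This is summable over $i<0$. The decoder therefore still succeeds almost surely if $Y_{(-\infty,0)}(x)$ is replaced by an independent sample of $Y_{(-\infty,0)}(0)$. By Fubini's theorem, one fixed sample works for almost every $x$. ∎

## 5. Proof of Theorem 2 and its corollary

Let $\Lambda^*$ be the dual lattice. The characters of $T^n$ that are trivial on $\Gamma_n=\Gamma_n(\mathbb R^d)$ are the tuples $(\xi_i)\in(\Lambda^*)^n$ with $\sum_ir^i\xi_i=0$. In a basis of $\Lambda^*$, each coordinate of this sum is an integer polynomial evaluated at $r$.

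For transcendental $r$ these polynomials must vanish identically. So $\Gamma_n=T^n$ and $H_n=nC$.

For algebraic $r$, Gauss's lemma shows that they are exactly the multiples of $p$ in $\mathbb Z[z]$ of degree less than $n$. For $n>q$, define
$$\Phi:T^n\to T^{n-q},\qquad\Phi(\vartheta)_i=\sum_lp_l\vartheta_{i+l}.$$
The dual map is multiplication by $p$. It is injective, and its image is the annihilator of $\Gamma_n$. Thus $\Phi$ is onto with kernel $\Gamma_n$.

If $\Theta$ is uniform on $\Gamma_n$, the conditional density of $\Theta+Z_{[0,n)}$ is therefore the conditional density of $\Phi(Z_{[0,n)})$ composed with $\Phi$. Hence
$$H_n=nC-D(W_0,\dots,W_{n-q-1}),$$
which gives $h=C-\Delta$.

Expand this $D$ by the chain rule, conditioning each $W_i$ on the later ones. By convexity, removing the conditioning can only decrease a term, and conditioning on all $Z_k$ with $k>i$ can only increase it. Given those $Z_k$, the variable $W_i$ is a translate of $p_0Z_i$. Therefore
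$$D(W_0)\le\Delta\le D(p_0Z).$$
For Gaussian noise the left side is $C(\|p\|\sigma)$.

To improve the right side, replace each factor $z-\alpha$ of $p$ with $|\alpha|<1$ by $1-\bar\alpha z$. The result $\tilde p$ is a real polynomial with $|\tilde p|=|p|$ on the unit circle and $|\tilde p_0|=M$. The $\mathbb R^d$-valued Gaussian sequences $\sigma\sum_lp_lG_{i+l}$ and $\sigma\sum_l\tilde p_lG_{i+l}$ have the same spectrum, and hence the same law. Reduce the second modulo $\Lambda$ and repeat the chain-rule argument, now conditioning on the $G_k$ with $k>i$. This gives $\Delta\le C(M\sigma)$. ∎

*Proof of the corollary.* By Theorem 1(c), the code localizes exactly when $C(\sigma)-\Delta\ge d\log r$. The function $C(\sigma)$ is continuous and decreases strictly from infinity to zero.

For transcendental $r$ this gives $\sigma_c=\sigma_S$. For algebraic $r$, we have $C(\sigma)-C(\|p\|\sigma)<d\log r$ in a neighborhood of $\sigma_S$, so $\sigma_c<\sigma_S$.

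The sufficient condition in part 2 follows from (2). Next, $C(\sigma)-\log\kappa$ is the conditional entropy of the lattice point nearest to $\sigma G$, given $\sigma G$ modulo $\Lambda$. It is nonnegative and tends to zero with $\sigma$. Thus $C(\sigma)-C(M\sigma)\to d\log M$ as $\sigma\to0$, and $\sigma_c>0$ when $M>r$.

Finally, let $r$ be Pisot. The trace of $r^i$ is an integer, so the distance from $r^i$ to $\mathbb Z$ decays exponentially. For nonzero $v\in\Lambda$, (13) and Kakutani's theorem show that the responses at $x$ and $x+v$ have equivalent laws. No decoder can be almost surely correct at both points. ∎

## 6. Estimates for Gaussian modules

### 6.1 Four inequalities

We work on the line or the triangular lattice. Let $\lambda$ be the period, $a=\lambda/\sigma$ and $a_v=|v|/\sigma$. Then $\kappa=a/\sqrt{2\pi e}$ on the line and $\kappa=\sqrt3\,a^2/(4\pi e)$ in the plane.

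Let $\phi$ be the standard normal density on $\mathbb R$, and put $w=\mathbb E|\mathbb E[G\mid\sigma G\bmod\Lambda]|^2$. As in Sec. 1, $w/\sigma^2$ is the trace of the Fisher information, and $-\sigma C'(\sigma)=w$. We claim that
$$C\le\frac{a^2w}{8\pi^2},\tag{14}$$
$$0\le d-w\le\sum_{v\in\Lambda\setminus0}2a_v\,\phi(a_v/2),\tag{15}$$
$$0\le C-\log\kappa\le\sum_{v\in\Lambda\setminus0}\frac{8\,\phi(a_v/2)}{a_v},\tag{16}$$
$$C\le\sum_{\xi\in\Lambda^*\setminus0}e^{-4\pi^2\sigma^2|\xi|^2}.\tag{17}$$

On a circle of length $\lambda$, the logarithmic Sobolev inequality [20] bounds relative entropy by $\lambda^2/(8\pi^2)$ times Fisher information. This is (14) on the line. The triangular torus is a product of two such circles along two shortest lattice vectors. The inequality tensorizes, and by sixfold symmetry each direction carries half the Fisher trace. This gives (14) in the plane.

For (15), note that $d-w$ is the least mean-square error in estimating $G$. Estimate $\sigma G$ by the shortest representative of its class. The error equals $v$ with probability at most $\int_{a_v/2}^\infty\phi\le2\phi(a_v/2)/a_v$, and then contributes $a_v^2$.

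For (16), integrate $\frac{d}{d\sigma}(C-\log\kappa)=(d-w)/\sigma$ from zero, using (15) and the same tail bound. For (17), bound relative entropy by the $\chi^2$ divergence and apply Parseval's identity.

The triangular lattice has six vectors at each of the squared lengths $\lambda^2$, $3\lambda^2$ and $4\lambda^2$, and its dual is similar. The rounded bounds below allow for all shells beyond the first.

### 6.2 The thresholds in the table

Inequality (14) says that $dC/d(\sigma^2)\le-4\pi^2C/\lambda^2$. In the plane, (16) gives $\kappa\le r^2$ at $\sigma_S$, so $\lambda^2/\sigma_S^2\le19.73\,r^2$. At $\sigma^2=(1-\tau)\sigma_S^2$ it follows that
$$C(\sigma)-2\log r\ge\frac{4\tau\log r}{r^2}.\tag{18}$$
The shortest dual vectors have squared length $4/(3\lambda^2)$. So (17) gives
$$C(M\sigma)\le6.01\,e^{-y},\qquad y=2.66\,(1-\tau)M^2/r^2,\tag{19}$$
provided $y\ge5$. By the corollary, $\sigma_c\ge\sqrt{1-\tau}\,\sigma_S$ whenever the bound (18) exceeds the bound (19). In each of the following cases $y\ge5$.

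| $r$ | $M$ | $\tau$ | Bound (18) | Bound (19) |
|---|---|---|---|---|
| $\sqrt2$ | 2 | 0.06 | $>0.0415$ | $<0.0406$ |
| $3/2$ | 3 | 0.0003 | $>0.00021$ | $<0.00015$ |
| $\sqrt3$ | 3 | 0.0035 | $>0.0025$ | $<0.0022$ |

The golden ratio and 2 are Pisot numbers, and $\sqrt e$ is transcendental. Multiplication by $\sqrt3$ with a $30^\circ$ rotation maps the triangular lattice into itself. That code is periodic and does not localize. By Theorem 1(b,c), it has an error floor for every admissible prior, however narrow.

### 6.3 Proof of Theorem 3

A localizing code has $d\log r\le h\le C$, so its cost is at least $\kappa/C$. For fixed $\sigma$, aligned codes with transcendental $r$ increasing to $e^{C/d}$ localize and approach this cost. This proves the formula for the infimum.

By (16) and (17), $C/\kappa$ tends to zero at both ends of the range of $\sigma$. Every limit point of a minimizing sequence therefore has $r=e^{C/d}$, with $\sigma$ a maximizer of $C/\kappa$.

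Since $dC/d\log\kappa=w/d$, such a maximizer satisfies
$$C=w/d.$$
Thus $C\le1$ and $r\le e^{1/d}$. Substituting in (14) gives $a^2\ge8\pi^2/d$. In this range the sums in (15) and (16) decrease with $a$.

On the line, $a>8.88$, and (15) gives $C>0.999$. Hence $r>2.71$.

In the plane, $a\ge2\pi$. Then (15) gives $C>0.89$, and (16) gives $\log\kappa>0.89-0.023$. Hence $a>6.8$. A second application of (15) gives $C>0.949$, so $r=e^{C/2}>1.6$. ∎

Finally, (16) gives the bounds quoted for the Bayesian designs of [4]. On the line, at $a=9.1$, we have $\log\kappa<0.79$ and the sum is below $0.001$. In the plane, at $a=1/0.19$, we have $\log\kappa<0.341$ and the sum is below $0.116$.
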